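# Sharp Signal Region Detection with Adaptation to Unknown Linkage Disequilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-based association analysis seeks stretches of the genome in which many variants have small effects. The binary and re-search (BiRS) algorithm recovers such regions when every short segment contains an individually significant variant. In this paper, we determine how weak the effects can be. For a region of $L$ out of $p$ variants, with causal proportion $\gamma$ and local correlation eigenvalues at most $\Lambda$, the critical effect size is where a Kullback–Leibler divergence equals $\min(\Lambda,\gamma L)\log(p/L)/L$. We propose a search, based on leveraged combinations of single-variant test martingales, that attains this threshold with its exact constant and without knowing $\gamma$, $\Lambda$ or the effect size. It controls the family-wise error rate in finite samples under any dependence among variants. A Gaussian lower bound matches the threshold when $L/\Lambda$ is below the sample size by a logarithmic factor.

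## 1 Introduction

A signal region in an association study typically mixes risk variants, protective variants and neutral ones. Neighboring variants are correlated through linkage disequilibrium (LD), whose strength changes along the genome. A detection method should pool weak effects where LD is low, and should not count the same evidence repeatedly where LD is high.

Sharp detection limits are known mainly for independent Gaussian noise. They cover segments with a common mean (Arias-Castro et al. 2005, Jeng et al. 2010), sparse mixtures (Ingster 1997, Donoho and Jin 2004) and their structured versions (Chan and Walther 2015, Kou and Walther 2022). Zheng and Wang (2027) obtain adaptive rates for heterogeneous blocks. Hall and Jin (2010) and Kotekal and Gao (2023) study sparse detection under structured correlation. For genetic data, the Q-SCAN method of Li et al. (2022) pools squared scores, and its theory assumes Gaussian scores, $M$-dependence and bounded eigenvalues.

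Zhang, Wang and Yao (2025) introduced BiRS for two samples with unknown distributions, and Wang, Zhang and Yao (2025) extended it to regression. Their theory gives asymptotic control of the family-wise error rate (FWER) and, under weak dependence, consistency in the Jaccard index. Both algorithms use maximum statistics. They therefore ask each piece of a region for a standardized effect of order $\sqrt{\log p}$, however many causal variants the region has.

In this paper, we find the exact signal strength for this recovery problem. Let $K(\gamma,\tau)$ be the Kullback–Leibler divergence of $(1-\gamma)N(0,1)+\frac\gamma2N(\tau,1)+\frac\gamma2N(-\tau,1)$ from $N(0,1)$. The critical standardized effect $\tau_*$ solves

$$\frac{L}{\min(\Lambda,\gamma L)}\,K(\gamma,\tau_*)=\log\frac pL. \tag{1}$$

Our leveraged betting search (LeBS) improves the guarantees of BiRS in three respects. First, its FWER bound holds in finite samples and in the presence of other signals. Second, it recovers regions with effects $(1+\varepsilon)\tau_*$, while no procedure can detect effects $(1-\varepsilon)\tau_*$. For fixed $\gamma$ and $\Lambda$ and $L\gg\log p$, this lowers the order of the required effect from $\sqrt{\log p}$ to $\{\log(p/L)/L\}^{1/4}$. Third, one algorithm attains the constant at every strength of LD, from independence to complete correlation, without estimating a correlation matrix.

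Several ingredients are borrowed. We test bounded means by betting (Waudby-Smith and Ramdas 2024) and average e-values (Vovk and Wang 2021). Pérez-Ortiz and Castro (2025) use sparse-mixture martingales for independent Gaussian streams, and Bharti et al. (2026) merge streams by products and averages. The length-dependent threshold follows Dümbgen and Spokoiny (2001). The exponent $1/\Lambda$ appears in the Gaussian Hölder inequality of Chen et al. (2015), and Lemma S4 adapts the martingale approach to such inequalities (Neveu 1976). Proposition 1 is related to the excess growth rate of a portfolio (Fernholz and Shay 1982). To our knowledge, the threshold (1) and its adaptive attainment are new.

Section 2 presents the method and its guarantees, Section 3 compares signal conditions, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Proposed Method: Leveraged Betting Search (LeBS)

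### 2.1 Review of testing by betting

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent vectors in $\mathbb R^p$ with means $\mu^X$ and $\mu^Y$, where $6\le n\le m$. Write

$$\delta=\mu^X-\mu^Y,\qquad \mathrm{se}_j^2=\operatorname{Var}(\bar X_j-\bar Y_j),\qquad \theta_j=\delta_j/\mathrm{se}_j,\qquad \ell=\log(pn).$$

Let $R$ be the correlation matrix of $\bar X-\bar Y$. An index $j$ is a signal point if $\delta_j\neq0$, and a set without signal points is *null*.

**Assumption 1.** A number $b>0$ is available such that either (i) all entries lie in a fixed interval of length $b/2$, or (ii) $\mathbb E\exp(|X_{ij}-\mu_j^X|/B)\le2$, and likewise for $Y$, for some $B\le b/(12\ell)$.

Genotypes satisfy (i) with $b=4$.

Put $r=3+\lfloor\log\log n\rfloor$, $N=\lfloor n/r\rfloor$ and $N_0=2\lceil N/r\rceil$. Split each sample into $N+N_0$ batches of the largest possible equal size, discarding the remainder. Differences of batch means give independent vectors $\Delta_1,\dots,\Delta_N$ and $\Delta'_1,\dots,\Delta'_{N_0}$ with mean $\delta$. The second group is used only to compute

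$$\hat\sigma_j^2=N_0^{-1}\sum_{k\le N_0/2}(\Delta'_{2k,j}-\Delta'_{2k-1,j})^2,$$

which we reset to 1 if it vanishes.

Betting $\lambda$ on variant $j$ yields the wealth $P_{ij}(\lambda)=\prod_{k\le i}(1+\lambda\Delta_{kj})_+$. For bounded data with $\delta_j=0$ and $|\lambda|\le1/b$, this is a nonnegative martingale started at 1. By Ville's inequality, any such martingale reaches $y$ with probability at most $1/y$.

### 2.2 Leveraged merging

Fix $\gamma\in(0,1]$ and $\tau>0$. Let $x_{ij}=\Delta_{ij}/(\hat\sigma_j\sqrt N)$ and $P^\pm_{ij}=\prod_{k\le i}(1\pm\tau x_{kj})_+$, and define

$$U_{ij}=1-\gamma+\frac\gamma2(P^+_{ij}+P^-_{ij}),\qquad w_{ij}=\frac{\gamma\tau(P^+_{i-1,j}-P^-_{i-1,j})}{2U_{i-1,j}},$$

with $0/0=0$. If $|\tau x_{ij}|\le1$, then $U_{ij}=U_{i-1,j}(1+w_{ij}x_{ij})$.

The product of the $U_{ij}$ over a window $W$ is invalid under LD. We instead add their returns, with a leverage $\kappa>0$:

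$$M_i(\gamma,\tau,\kappa)=\prod_{k\le i}\Big(1+\kappa\chi_k\sum_{j\in W}w_{kj}x_{kj}\Big)_+,\qquad \chi_k=\mathbf 1\Big\{\kappa\sum_{j\in W}\frac{b|w_{kj}|}{\hat\sigma_j\sqrt N}\le1\Big\}.$$

For bounded data on a null window, this is a martingale for every $\kappa$ and every LD structure. The next result shows that it keeps pace with the product raised to the power $\kappa$, for $\kappa$ up to nearly $1/\Lambda$.

**Proposition 1.** *Let $\rho_i=(\rho_{ij})_{j\in W}$ be adapted to a filtration $(\mathcal F_i)$, and let $0<\eta<1$. Suppose that $\max(\|\rho_i\|_\infty,\kappa\|\rho_i\|_1)\le\eta/8$ and*

$$\kappa\,\mathbb E\Big\{\Big(\sum_j\rho_{ij}\Big)^2\Big|\mathcal F_{i-1}\Big\}\le(1-\eta)\,\mathbb E\Big(\sum_j\rho_{ij}^2\Big|\mathcal F_{i-1}\Big).$$

*Then $\prod_{k\le i}\big\{\prod_j(1+\rho_{kj})^\kappa\big/(1+\kappa\sum_j\rho_{kj})\big\}$ is a supermartingale.*

Since every $\kappa$ is valid, we can average over it. Let $\mathcal G$ be the set of powers of $1+\ell^{-2}$ in $[(pn)^{-2},1]$, so that $|\mathcal G|=O(\ell^3)$. The evidence in $W$ is

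$$E_W=\max_{0\le i\le N}\Big\{\frac12\operatorname*{ave}_{\gamma,\,\tau/\ell,\,\kappa\in\mathcal G}M_i(\gamma,\tau,\kappa)+\frac12\operatorname*{ave}_{j\in W,\ b|\lambda|\in\mathcal G}P_{ij}(\lambda)\Big\}.$$

### 2.3 Multiscale search with rearrangement

A *block* is a set $\{(k-1)2^a+1,\dots,k2^a\}\subset\{1,\dots,p\}$. Let $\mathcal W$ consist of all unions of at most $\ell$ consecutive blocks of equal length, and let $Q=\sum_{W\in\mathcal W}|W|/p=O(\ell^3)$.

**Algorithm 1 (LeBS).**

1. Input the data, $b$, a level $\alpha$, a truncation parameter $s\le\log_2p$ and a local threshold $T\in[\ell^2,pn]$. The default is $T=\ell^2$.
2. Mark each block $W$ with $|W|\le2^s$ and $E_W\ge T$.
3. Retain each marked singleton. Retain a longer marked block if it has two marked neighbors of its own length.
4. Combine the retained blocks into maximal intervals.
5. Report the intervals that contain some $W\in\mathcal W$ with $E_W\ge Qp/(\alpha|W|)$.

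There are $O(p\ell)$ windows. With cumulative sums over $j$, the cost is $(n+m)p$ times a power of $\ell$.

### 2.4 Theoretical guarantees

**Theorem 1 (size).** *Under Assumption 1(i), LeBS reports a null interval with probability at most $\alpha$. Under Assumption 1(ii), the bound is $\alpha+1/(pn)$.*

There is no condition here on $\delta$, the dimension, the variances or the dependence.

From now on $n\to\infty$, and everything except $\alpha$ and $\varepsilon$ may vary with $n$.

**Assumption 2.** The region $I$ is an interval of length $L$. The $2^{s+1}$ positions on each side of it are null or lie outside the genome.

**Assumption 3.** There are $\gamma\in[1/L,1]$, a power of two $h$ with $(h-1)/L\to0$, and a causal set $\mathcal C\subset I$ such that every block of length $h$ in $I$ has at least $\gamma h$ points of $\mathcal C$.

Effects in $I\setminus\mathcal C$ are unrestricted. We say that $I$ is *recovered to precision $u$* if every reported interval meeting $I$ lies inside $I$, and one of them has length at least $L-6(u-1)$. Precision 1 is exact recovery.

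Let $\nu=b/(n\min_{j\in I}\mathrm{se}_j)$, which measures the influence of one individual on a $z$-score.

**Theorem 2 (detection accuracy).** *Let Assumptions 1–3 hold, with a common covariance matrix within each sample. Suppose that $\nu\ell\to0$ and $\lambda_{\max}(R_I)\le\Lambda$. Take $D$ with $\log(p/L)\le D\le\ell$ and $\log T=o(D)$, and define $\tau_*$ by*

$$K(\gamma,\tau_*)=\frac{\Lambda_*D}{L},\qquad \Lambda_*=\min(\Lambda+L\nu^2\ell^5,\ \gamma L). \tag{2}$$

*Suppose that $|\theta_j|\ge(1+\varepsilon)\tau_*$ on $\mathcal C$. There is $C_0=C_0(\varepsilon)$ with the following property. Let $u$ be the least power of two with*

$$u\ge\max(h,\ C_0L\log T/D).$$

*If $u\le2^s$, then $I$ is recovered to precision $u$ with probability $1-O(\ell/T)$. In particular, the Jaccard index between $I$ and a reported interval tends to 1 in probability.*

The choice $D=\log(p/L)$ is allowed with the default $T$ whenever $\log\ell=o\{\log(p/L)\}$. The conditions concern only $I$ and its flanks. A union bound therefore covers $o(T/\ell)$ regions that satisfy them uniformly, each with its own $L$, $\gamma$ and $\Lambda$.

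The next theorem treats the strong signals considered for BiRS. It allows long regions and observations with different covariances.

**Theorem 3 (strong signals).** *Let Assumption 1 hold. Consider $k$ disjoint regions satisfying Assumption 2, with $\nu\ell\to0$ uniformly. Let $u\le2^s$ be a power of two that equals 1 or is at most a quarter of the shortest length. Suppose that every block of length $u$ in these regions has a variant with $|\theta_j|\ge4\sqrt\ell$. Then all $k$ regions are recovered to precision $u$ with probability $1-O(1/n+k\ell/T)$.*

With $T=pn$, the number of regions is unrestricted.

**Theorem 4 (lower bound).** *Let $\log(p/L)\to\infty$ and $0<\varepsilon<1$, and let $\tau_*$ solve (1). Suppose that either*

*(a) $\Lambda$ is an integer and $\gamma L/\Lambda\to\infty$, or*

*(b) $L$, $\Lambda$ and $1/\gamma$ are powers of two, and $\gamma L\to\infty$ or $\gamma=1$.*

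*Then there are a correlation matrix $R$ with $\lambda_{\max}(R)\le\Lambda$ and a prior on the means with the following properties. Each draw has a single region of length $L$, satisfying Assumptions 2 and 3 with $|\theta_j|=(1-\varepsilon)\tau_*$ on $\mathcal C$. For Gaussian data with covariance $R$, the total variation distance between the resulting mixture and the global null tends to zero.*

Thus a procedure of size $\alpha$ reports nothing with probability at least $1-\alpha-o(1)$, even if it knows $R$, $L$, $\gamma$ and $\tau_*$.

For these Gaussian data we may take $b=24\ell$, which gives $\nu\le24\ell/\sqrt n$. Suppose that $\ell^4=o(n)$ and $\log\ell=o\{\log(p/L)\}$. Then **Theorems 2 and 4 match, including the constant**, provided that $L\ell^7=o(n\Lambda)$ or $\Lambda\ge\gamma L$. Indeed, by Lemma S3(a), multiplying $K$ by $1+o(1)$ multiplies $\tau_*$ by $1+o(1)$.

## 3 Comparison with Existing Signal Conditions

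In this section $\tau_*$ solves (1). Lemma S3 gives $\tau_*^2\le2\log\{p/(\gamma L)\}+4$ in all cases, and the following two extremes.

| Regime | $\tau_*$, to first order |
|---|---|
| $\Lambda\log(p/L)=o(\gamma^2L)$ | $\{4\Lambda\log(p/L)/(\gamma^2L)\}^{1/4}$ |
| $\Lambda\ge\gamma L$ | $[2\log\{p/(\gamma L)\}]^{1/2}$ |

**BiRS.** The BiRS theory builds on the test of Xue and Yao (2020), which assumes sub-exponential entries, variances bounded below and $B^2\ell^7=o(n)$. Under these conditions, $b=\sqrt n/\ell^2$ satisfies Assumption 1(ii) and gives $\nu\ell\to0$. Theorems 1 and 3 then provide size control and Jaccard consistency at effects of order $\sqrt\ell$, with no dependence condition.

The gain in Theorem 2 cannot come from a better analysis of BiRS. Take independent Gaussian variants, $L\le p^{1-c}$ and effects $o(\sqrt{\log p})$. With probability tending to one, all $z$-scores in $I$ are below $(1-c/3)\sqrt{2\log p}$ in absolute value. The exact critical value of the maximum test is $\{1+o(1)\}\sqrt{2\log p}$. With this value, the opening test of BiRS rejects with probability only $\alpha+o(1)$. In the first regime of the table, LeBS recovers effects that tend to zero.

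**Q-SCAN.** Assume bounded eigenvalues and $\log p\ll L=p^{o(1)}$. The detection condition of Li et al. (2022) is $\|\theta_I\|_2^2\ge2(1+\varepsilon)\|R_I\|_F\sqrt{\log p}$. Its worst case over our class is

$$\gamma\tau^2\ge2(1+\varepsilon)\sqrt{\Lambda\log p/L}.$$

By Lemma S3(b), $\tau_*$ is never larger than this to first order. If $\gamma=L^{-c}$ with $1/2<c<1$, the Q-SCAN condition forces $\tau^2\ge L^{c-1/2}$, whereas $\tau_*^2\le2\log p+4$. This is a minimax comparison: for a particular matrix with $\|R_I\|_F^2<\Lambda L$, the Q-SCAN condition can be the weaker one.

## 4 Discussion

We have shown that the least favorable LD with largest eigenvalue $\Lambda$ acts like $\Lambda$ copies of each variant, and that not knowing the LD costs nothing in the leading constant. The results are theoretical, and the fine grid $\mathcal G$ was chosen for the proofs. Theorem 1 remains true for any coarser grid.

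The term $L\nu^2\ell^5$ in (2) may be improvable, but some restriction on $L$ is necessary. Let all entries be independent signs, with mean $\delta_0>0$ for $X$ on $I$ and mean zero otherwise. Replacing the entries of $X_i$ on $I$ by $-1$, jointly and with probability $\delta_0/(1+\delta_0)$, gives a null law within total variation $n\delta_0$. So no procedure satisfying Theorem 1 detects $\theta_j=o(n^{-1/2})$, although (1) falls to this level when $L\gg n^2\log(p/L)$. We leave the exact threshold for such long regions open. We also leave open the lower bound when $\gamma L/\Lambda$ is bounded and the parameters are not dyadic.

## SUPPLEMENTARY MATERIAL

Throughout, $Z\sim N(0,1)$. Constants $c,C>0$ may change between lines and may depend on $\varepsilon$.

### S1 Proofs of Theorem 1 and Proposition 1

**Lemma S1.** *Under Assumption 1(ii), the batch differences can be replaced by independent vectors $\tilde\Delta_i$ with mean $\delta$ such that*

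$$\|\tilde\Delta_i-\delta\|_\infty\le b,\qquad \operatorname{Cov}\tilde\Delta_i\preceq\operatorname{Cov}\Delta_i,\qquad \operatorname{Var}\tilde\Delta_{ij}\ge\operatorname{Var}\Delta_{ij}-Cb^2(pn)^{-3/2}.$$

*With probability at least $1-1/(pn)$, no batch difference is changed.*

*Proof.* Convexity gives $\mathbb E\exp\{|\Delta_{ij}-\delta_j|/(2B)\}\le2$. Let $A_i$ be the union of $\{\|\Delta_i-\delta\|_\infty>b\}$ and an independent event of probability $(pn)^{-3}$. Then $(pn)^{-3}\le\mathbb P(A_i)\le2(pn)^{-3}$.

Set $\tilde\Delta_i=\Delta_i$ off $A_i$, and $\tilde\Delta_i=\mathbb E(\Delta_i\mid A_i)$ on $A_i$. By Jensen's inequality,

$$|\mathbb E(\Delta_{ij}-\delta_j\mid A_i)|\le2B\log\{2/\mathbb P(A_i)\}\le b.$$

As a conditional expectation of $\Delta_i$, the new vector has the same mean and a smaller covariance. The loss of variance is at most $\mathbb E\{(\Delta_{ij}-\delta_j)^2;A_i\}\le CB^2\mathbb P(A_i)^{1/2}$. Finally, there are at most $n$ batches, including the pilot batches. ∎

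Hence we may assume $\|\Delta_i-\delta\|_\infty\le b$, which is automatic in case (i).

*Proof of Theorem 1.* Condition on the pilot batches and let $W$ be null. The weights and $\chi_k$ are predictable. Every factor of $M_i$, and of the $P_{ij}(\lambda)$ appearing in $E_W$, is nonnegative before taking positive parts and has conditional mean 1. Ville's inequality gives

$$\mathbb P(E_W\ge y)\le1/y. \tag{S1}$$

A reported null interval contains a null window that passes Step 5. This has probability at most $\sum_W\alpha|W|/(Qp)=\alpha$. ∎

*Proof of Proposition 1.* Put $\zeta=\eta/8$. For $|y|\le\zeta$ we have $|\log(1+y)-y+y^2/2|\le\zeta y^2/2$. So the logarithm of the $i$th factor is at most $A-A'$, where

$$A=\tfrac12(1+\zeta)\kappa^2\Big(\sum_j\rho_{ij}\Big)^2,\qquad A'=\tfrac12(1-\zeta)\kappa\sum_j\rho_{ij}^2.$$

Both lie in $[0,\zeta]$, so $e^{A-A'}\le1+(1+\zeta)A-(1-\zeta)A'$. The conditional mean of the right side is at most 1, because $(1+\zeta)^2(1-\eta)\le(1-\zeta)^2$. ∎

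### S2 Properties of the mixture

For $t\in[0,2]$, define

$$g_t(z)=\log(1-\gamma+\gamma e^{-\tau^2t/2}\cosh\tau z),\qquad \omega=\gamma\tau^2,\qquad \vartheta=\sqrt{1+\tau^2},\qquad G_t=g_t+2\omega.$$

Write $g=g_1$ and $G=G_1$. Let $H\in\{0,\pm1\}$ be symmetric and independent of $Z$, with $\mathbb P(H\ne0)=\gamma$, and put $Z_*=\tau H+Z$. Then $K=\mathbb Eg(Z_*)$ and $g'(Z_*)=\mathbb E(\tau H\mid Z_*)$. Set $J=\mathbb Eg'(Z_*)^2$.

**Lemma S2.** *The function $G_t$ is even and convex in $z$, and $G_t\ge\omega$. Moreover,*

$$|\partial_tG_t|\le\vartheta^2G_t,\qquad|\partial_zG_t|\le\vartheta G_t,\qquad|\partial_z^kG_t|\le C\vartheta^k\min(G_t,1)\quad(1\le k\le4).$$

*Proof.* Concavity of the logarithm gives $g_t\ge-\omega t/2\ge-\omega$. Let $\pi=1-(1-\gamma)e^{-g_t}$. Then $0\le\pi\le\min\{1,\gamma+(g_t)_+\}$, so $\tau^2\pi\le\vartheta^2G_t$. Also $\partial_tg_t=-\tau^2\pi/2$.

The $z$-derivatives are the cumulants of a variable in $\{0,\pm\tau\}$ that is nonzero with probability $\pi$. Thus $|\partial_z^kg_t|\le C\tau^k\pi$ and $0\le G_t''\le\vartheta^2G_t$. For $z>0$, multiplying the last bound by $2G_t'$ and integrating from 0 gives $(G_t')^2\le\vartheta^2G_t^2$. ∎

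**Lemma S3.**

*(a) $K$ is convex and strictly increasing in $\tau^2$, vanishes at $\tau=0$, and satisfies $J=2\tau^2\,\partial K/\partial(\tau^2)$.*

*(b) $2K\le\omega\le4K+2\sqrt K$. If $\tau\to0$, then $K\sim\omega^2/4$.*

*(c) $K\ge\gamma\{\tau^2/2-\log(1/\gamma)-2\}$.*

*(d) If $K=\gamma D$ with $D\to\infty$, then $\tau^2/2\sim D+\log(1/\gamma)$.*

*(e) $K(\gamma',\tau)/K(\gamma,\tau)\to1$ uniformly as $\gamma'/\gamma\to1$.*

*Proof.* The mutual information between $H$ and $Z_*$ is $\omega/2-K$. By Guo et al. (2005), its derivative in $\tau^2$ is half the minimum mean squared error for estimating $H$, which is nonincreasing in $\tau^2$. This proves (a). The information is nonnegative, so $2K\le\omega$. It is at most the entropy of $H$, which is below $\gamma\{\log(1/\gamma)+2\}$. This proves (c).

The Gaussian law maximizes entropy at a given variance. Therefore

$$K\ge\{\omega-\log(1+\omega)\}/2\ge\omega^2/\{4(1+\omega)\},$$

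which gives $\omega\le4K+2\sqrt K$.

Next, $K=\mathbb E\phi(\gamma\Xi)$, where $\phi(x)=(1+x)\log(1+x)-x$ and $\Xi=e^{-\tau^2/2}\cosh(\tau Z)-1\ge-\tau^2/2$. As $\tau\to0$, we have $\phi(\gamma\Xi)\le\{1+o(1)\}\gamma^2\Xi^2/2$ and $\mathbb E\Xi^2=\cosh(\tau^2)-1$. This completes (b). The ratio $\phi(x)/x^2$ is positive and continuous on $[-1,\infty)$, and $\phi(x)\sim x\log x$ at infinity. This gives (e).

For (d), fix $c\in(0,1)$ and take $\tau^2/2=(1-c)\{D+\log(1/\gamma)\}$. We have $\mathbb Eg(Z)\le0$ by Jensen's inequality, and $\tau|Z|\le c\tau^2/4+Z^2/c$. Hence

$$K/\gamma\le\mathbb E\log(1+\gamma e^{\tau^2/2+\tau|Z|})\le\log2+(1-c/2)D+1/c<D$$

for large $D$. Now use (a) and (c). ∎

### S3 A lower-tail inequality

Only second moments of the dependence enter the next lemma, and $|W|$ may exceed $N$.

**Lemma S4.** *Let $\xi_1,\dots,\xi_N$ be independent centered vectors indexed by $W$, with*

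$$|\xi_{ij}|\le\beta,\qquad|N\operatorname{Var}\xi_{ij}-1|\le\beta,\qquad N\operatorname{Cov}\xi_i\preceq\Lambda'\,\mathrm{Id}.$$

*Put $S_{ij}=\sum_{k\le i}\xi_{kj}$. Suppose that at least $\gamma|W|$ of the numbers $\theta'_j$ satisfy $|\theta_j'|\ge\tau$. Let $0<\eta<1/3$ and $0<a\le\min(1,2\eta K/J)$, and put $q=a|W|\omega/(8\Lambda')$. There is $c_\eta>0$ such that, if $\beta\vartheta(q+\vartheta^2\omega/K)\le c_\eta$, then*

$$\mathbb P\Big\{\sum_{j\in W}g(\theta'_j+S_{Nj})\le(1-2\eta)|W|K\Big\}\le2\exp\Big(-\frac{\eta a|W|K}{32\Lambda'}\Big).$$

*Proof.* If $q<1$, the right side exceeds 1. So let $q\ge1$. Then $\beta\vartheta$ is small and $1/N\le2\beta^2$. Define

$$v_j(t,z)=-a^{-1}\log\mathbb E\exp\{-aG(\theta_j'+z+\sqrt{1-t}\,Z)\},\qquad V_i=\sum_jv_j(i/N,S_{ij}).$$

Then $v_j\ge\omega$ and $V_N=\sum_jG(\theta'_j+S_{Nj})$.

*Step 1: derivatives.* Drop the index $j$. Let $\tilde{\mathbb E}$ be expectation under the law tilted by $e^{-aG}$. Nonnegativity of relative entropy gives $\tilde{\mathbb E}G\le v$. By Lemma S2, for $1\le k\le4$,

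$$|\partial_z^ke^{-aG}|\le Ca\vartheta^k\min(G,1)e^{-aG}.$$

Therefore $|\partial_z^ke^{-av}|\le Ca\vartheta^k\min(v,1)e^{-av}$, and so $|\partial_z^kv|\le C\vartheta^k\min(v,1)$. The heat equation gives

$$\partial_tv=-\tfrac12\partial_z^2v+\tfrac a2(\partial_zv)^2. \tag{S2}$$

It follows that $|\partial_tv|\le C\vartheta^2v$, $|\partial_t\partial_zv|\le C\vartheta^3v$ and $|\partial_t^2v|\le C\vartheta^4v$. In particular, $v$ changes by at most a constant factor over one step. For $|\xi|\le\beta$, Taylor's formula yields

$$v(t+N^{-1},z+\xi)-v=\xi\,\partial_zv+\tfrac12\xi^2\partial_z^2v+N^{-1}\partial_tv+O\{\vartheta^3\beta v(\xi^2+N^{-1})\}.$$

*Step 2: a supermartingale.* Condition on the past. Write $V=V_{i-1}$, $y=(V_i-V)/V$ and $\Gamma=\sum_j(\partial_zv_j)^2$.

The linear part of $V_i-V$ is centered, is at most $C\vartheta\beta V$ in absolute value, and has variance at most $\Lambda'\Gamma/N$. The remaining part is at most $C\vartheta^2\beta^2V$ in absolute value, and has absolute mean at most $C\vartheta^2V/N$. Using also (S2),

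$$|y|\le C\vartheta\beta,\qquad \mathbb Ey\ge\frac{a\Gamma}{2NV}-\frac{C\vartheta^3\beta}N,\qquad \mathbb Ey^2\le\frac{2\Lambda'\Gamma}{NV^2}+\frac{C\vartheta^4\beta^2}N.$$

Since $q\vartheta\beta$ is small, $(1+y)^{-q}\le1-qy+2q^2y^2$. Since $V\ge|W|\omega$, we have $4q\Lambda'/V\le a/2$, so the terms in $\Gamma$ have a nonpositive total. Thus $\mathbb E(1+y)^{-q}\le1+Cq\vartheta^3\beta/N$. Iterating gives

$$\mathbb EV_N^{-q}\le V_0^{-q}\exp(Cq\vartheta^3\beta). \tag{S3}$$

*Step 3: the initial value.* We use Herbst's argument. For fixed $\theta$, evaluate $g$ at $\theta+Z$ and let $\psi(a)=\log\mathbb Ee^{-ag}$. The Gaussian logarithmic Sobolev inequality gives

$$a\psi'(a)-\psi(a)\le\frac{a^2}2\,\frac{\mathbb E\{(g')^2e^{-ag}\}}{\mathbb Ee^{-ag}}\le\frac{a^2}2\mathbb E(g')^2.$$

The second step holds because $(g')^2$ increases and $e^{-ag}$ decreases in $|\theta+Z|$. Integrating, $-\psi(a)/a\ge\mathbb Eg-a\mathbb E(g')^2/2$.

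Also, $-\psi(a)/a$ increases with $|\theta|$, because $|\theta+Z|$ increases stochastically. We may thus compare with a proportion $\gamma$ of effects equal to $\tau$ and the rest zero. This gives

$$V_0\ge|W|(2\omega+K-aJ/2)\ge|W|\{2\omega+(1-\eta)K\}.$$

On the event in the lemma, $V_N/V_0\le1-\eta K/(3\omega)$. By (S3) and Markov's inequality, its probability is at most

$$\exp[-q\{\eta K/(3\omega)-C\vartheta^3\beta\}]\le\exp\{-q\eta K/(4\omega)\}.\qquad∎$$

### S4 Evidence in a window

The batches use a fraction $1-o(1)$ of each sample, and $N_0=o(N)$. So we can choose $\sigma_j^2=\{1+o(1)\}N\mathrm{se}_j^2$, uniformly in $j$, with $N^{-1}\sum_i\operatorname{Var}\Delta_{ij}\le\sigma_j^2$. With common covariances we take $\sigma_j^2=\operatorname{Var}\Delta_{ij}$, computed before applying Lemma S1. For $j\in I$, put

$$\xi_{ij}=\frac{\Delta_{ij}-\delta_j}{\sigma_j\sqrt N},\qquad\theta_j'=\frac{\sqrt N\delta_j}{\sigma_j}=\{1+o(1)\}\theta_j,\qquad\beta=\frac b{\sqrt N\min_{j\in I}\sigma_j}\sim\nu r.$$

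Then $|\xi_{ij}|\le\beta\le C\nu\sqrt\ell$. Assumption 1 gives $\mathrm{se}_j^2\le2b^2/n$, so $\nu\ell\to0$ implies $\ell/N\to0$.

Under the conditions of Theorem 2, we also have $|N\operatorname{Var}\xi_{ij}-1|\le\beta$ and $N\operatorname{Cov}\xi_i\preceq\{1+o(1)\}\Lambda\,\mathrm{Id}$.

**Lemma S5.** *Let $\nu\ell\to0$ and $W\subset I$. Suppose that $|\theta_j'|\ge\tau$ on a nonempty set $A\subset W$, where $1\le\tau\le C\sqrt\ell$. For fixed $a\in(0,1)$ and every $y$,*

$$\mathbb P\Big(E_W<\frac{|A|\,e^y}{4|\mathcal G||W|}\Big)\le\exp\{ay-a(1-a)\tau^2/2+o(\tau^2)\}.$$

*In particular, if some $j\in W$ has $|\theta_j|\ge4\sqrt\ell$, then for large $n$,*

$$\mathbb P\{E_W<(pn)^{1.1}\}\le1/(pn). \tag{S4}$$

*Proof.* Take $j\in A$ with, say, $\theta_j'>0$. The grid contains $\lambda_j=t/(\sigma_j\sqrt N)$ for some $t\sim\tau$. The $i$th factor of $P_{Nj}(\lambda_j)$ is at least $1+y_i$, where $y_i=t(\tau/N+\xi_{ij})=o(1)$ uniformly. Hence

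$$\mathbb EP_{Nj}(\lambda_j)^{-a}\le\exp\Big[-a\sum_i\mathbb Ey_i+\{1+o(1)\}\frac{a(a+1)}2\sum_i\mathbb Ey_i^2\Big]\le e^{-a(1-a)\tau^2/2+o(\tau^2)}.$$

By convexity, the average of the $P_{Nj}(\lambda_j)$ over $A$ obeys the same bound. Markov's inequality proves the first claim. For (S4), take $|A|=1$, $\tau\sim4\sqrt\ell$, $a=3/8$ and $y=2.2\ell$. The exponent is then $-\{1.05+o(1)\}\ell$. ∎

**Lemma S6.** *Assume the conditions of Theorem 2, with $\varepsilon\le1/10$. Let $W\subset I$ contain at least $\gamma|W|$ causal variants, and put $D_W=D|W|/L$. For large $n$,*

$$\mathbb P\{\log E_W<(1+\varepsilon/4)D_W-C\log\ell\}\le Ce^{-cD_W}.$$

*Proof.* Since $D_W\le\ell$, events of probability $O\{1/(pn)\}$ can be ignored. By (S4), we may assume $|\theta_j|<4\sqrt\ell$ on $W$. Lemma S3(c) gives $\tau_*^2\le C\ell$.

First suppose that $\Lambda_*=\gamma L$, and put $D'=D+\log(1/\gamma)$. Lemma S3(d) gives $\tau_*^2\sim2D'$. Apply Lemma S5 with $A=\mathcal C\cap W$, $\tau^2=(1+1.8\varepsilon)\tau_*^2$, $a=\varepsilon/4$ and $y=(1+\varepsilon)D'$. Then $\log E_W\ge(1+\varepsilon)D-C\log\ell$, except with probability $e^{-cD'}$.

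It remains to treat $\Lambda_*=\Lambda+L\nu^2\ell^5<\gamma L$. Put $K_0=\Lambda_*D/L$ and $\eta=\varepsilon/20$.

*Step 1: choice of a grid point.* Let $\gamma_1$ be the largest element of $\mathcal G$ not exceeding $\gamma$. Consider the grid values $\tau$ with $1+\varepsilon\le\tau^2/\tau_*^2\le1+1.5\varepsilon$. There are at least $c\ell^2$ of them, and each is at most $|\theta'_j|$ on $\mathcal C$.

List the corresponding values of $K(\gamma_1,\tau)$ in increasing order as $K_1,K_2,\dots$, and those of $J$ as $J_1,J_2,\dots$. By Lemma S3,

$$(1+0.9\varepsilon)K_0\le K_k\le C\ell,\qquad K_{k+1}-K_k\ge J_k/\ell^2.$$

Since $K_0\ge1/p$, only $O(\ell)$ steps have $K_{k+1}>2K_k$. The differences $1/K_k-1/K_{k+1}$ sum to at most $1/K_0$. So some other step satisfies

$$\frac{J_k}{2\ell^2K_k^2}\le\frac1{K_k}-\frac1{K_{k+1}}\le\frac C{\ell^2K_0}.$$

Fix this $\tau$. From now on $g,G,K,J,\omega,\vartheta$ refer to $(\gamma_1,\tau)$. We have $J\le CK^2/K_0$, so $a=cK_0/K$ satisfies $a\le\min(1,2\eta K/J)$ for small $c$.

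Choose $\kappa\in\mathcal G$ with $\kappa\sim(1+\varepsilon/2)D/(LK)$. For large $n$,

$$\kappa\Lambda_*\le1-\varepsilon/4,\qquad\kappa(1-3\eta)|W|K\ge(1+\varepsilon/3)D_W. \tag{S5}$$

Finally, $\nu^2\ell^5\le\Lambda_*/L\le\min(1,K)$. By Lemma S3(b),

$$\nu\ell^2\omega/K\le6/\sqrt\ell\to0. \tag{S6}$$

*Step 2: the product is large.* Apply Lemma S4 with $\Lambda'=2\Lambda_*$. Here $q\le C\ell\omega/K$, $\vartheta\le C\sqrt\ell$ and $\beta\le C\nu\sqrt\ell$, so its hypothesis follows from (S6). Except with probability $2e^{-cD_W}$,

$$\sum_{j\in W}G(\theta'_j+S_{Nj})\ge|W|\{2\omega+(1-2\eta)K\}. \tag{S7}$$

By Bernstein's inequality, with probability $1-O\{1/(pn)\}$, all $j\in W$ satisfy

$$\hat\sigma_j/\sigma_j=1+O(\beta\sqrt{r\ell})=1+O(\nu\ell),\qquad|S_{Nj}|\le C\sqrt\ell,\qquad\sum_i\xi_{ij}^2=1+O(\nu\ell). \tag{S8}$$

Condition on pilot batches satisfying the first relation. Then $x_{ij}=(\sigma_j/\hat\sigma_j)(\theta_j'/N+\xi_{ij})$. Hence $|x_{ij}|\le2\beta$ and $\tau|x_{ij}|=o(1)$. Define

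$$t_{ij}=-\tau^{-2}\sum_{k\le i}\log(1-\tau^2x_{kj}^2),\qquad z_{ij}=\tau^{-1}\sum_{k\le i}\operatorname{artanh}(\tau x_{kj}).$$

Then $P^\pm_{ij}=\exp(-\tau^2t_{ij}/2\pm\tau z_{ij})$ exactly. Whenever $t_{ij}\le2$, it follows that

$$\log U_{ij}=g_{t_{ij}}(z_{ij}),\qquad w_{i+1,j}=g'_{t_{ij}}(z_{ij}).$$

On (S8), Taylor expansion gives $t_{Nj}=1+O(\nu\ell)$ and $z_{Nj}=\theta_j'+S_{Nj}+O(\nu\ell^{3/2})$. By Lemma S2,

$$G_{t_{Nj}}(z_{Nj})\ge(1-C\nu\ell^2)\,G(\theta'_j+S_{Nj}).$$

Together with (S6) and (S7), this yields $\sum_{j\in W}\log U_{Nj}\ge(1-3\eta)|W|K$.

*Step 3: the leveraged wealth keeps pace.* Let $\varsigma$ be the first $i$ at which $\sum_j\log U_{ij}\ge(1-3\eta)|W|K$, or $\max_jt_{ij}>2$, or $i=N$. For $i\le\varsigma$, Lemma S2 gives

$$\|w_i\|_1\le\vartheta\sum_j(\log U_{i-1,j}+2\omega)\le3\vartheta|W|\omega.$$

Since $\kappa|W|\le2\ell/K$, (S6) shows that $\kappa\beta\|w_i\|_1=o(1)$ uniformly. Thus $\chi_i=1$ for $i\le\varsigma$. The returns $\rho_{ij}=w_{ij}x_{ij}\mathbf 1\{i\le\varsigma\}$ also meet the size condition of Proposition 1, because $|w_{ij}|\le\tau$.

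Moreover, $\|\theta'_W\|_2^2/N\le CL\ell\beta^2=o(\Lambda_*)$. Conditionally on the past, therefore,

$$\mathbb E\Big(\sum_jw_{ij}x_{ij}\Big)^2\le\{1+o(1)\}\frac{\Lambda_*\|w_i\|_2^2}N,\qquad \mathbb E\sum_jw_{ij}^2x_{ij}^2\ge\{1-o(1)\}\frac{\|w_i\|_2^2}N.$$

By (S5), Proposition 1 applies with its $\eta$ equal to $\varepsilon/5$. Markov's inequality then shows that, except with probability $e^{-\varepsilon D_W/12}$,

$$\log M_\varsigma\ge\kappa\sum_j\log U_{\varsigma j}-\varepsilon D_W/12.$$

On the events of Step 2, all $t_{ij}\le2$ and the first stopping condition holds at $\varsigma$. By (S5), $\log M_\varsigma\ge(1+\varepsilon/4)D_W$. The lemma follows from $E_W\ge M_\varsigma/(2|\mathcal G|^3)$. ∎

### S5 Proofs of Theorems 2 and 3

We start with two facts used in both proofs.

First, let $j$ be the position just to the right of $I$. Suppose that a retained block of length $2^a$ covers $j$. If $a=0$, the null block $\{j\}$ is marked. Otherwise the right neighbor of the retained block is marked, and it is null by Assumption 2. Each scale involves one fixed null block, and the left side is symmetric. By (S1), except with probability $2(s+1)/T=O(\ell/T)$, every reported interval meeting $I$ lies inside $I$.

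Second, suppose that all blocks of length $u\le2^s$ in $I$ are marked, with $u=1$ or $L\ge4u$. If $u=1$, let $I^\circ=I$. Otherwise let $I^\circ$ be the union of these blocks without the first and the last. Then $I^\circ$ is retained, and $|I^\circ|\ge L-6(u-1)$.

*Proof of Theorem 2.* We may assume $\varepsilon\le1/10$. The definition of $u$ gives $(u-1)/L\to0$. The region has at most $L/u\le\ell$ blocks of length $u$. Each has causal proportion at least $\gamma$ and $D_W\ge C_0\log T$. Since $T\ge\ell^2$, Lemma S6 with $C_0$ large shows that each is marked with probability $1-O(1/T)$. So $I^\circ$ is retained with probability $1-O(\ell/T)$.

Let $u'$ be the least power of two with $u'\ge\max(u,L/\ell)$. Let $W$ be the union of the blocks of length $u'$ in $I^\circ$. Then $W\in\mathcal W$, its causal proportion is at least $\gamma$, and $|W|\sim L$. By Lemma S6, except with probability $Ce^{-cD}=O(1/T)$,

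$$\log E_W\ge(1+\varepsilon/5)D\ge\log\{Qp/(\alpha|W|)\}.$$

Hence the interval containing $I^\circ$ is reported. ∎

*Proof of Theorem 3.* The regions contain at most $p$ blocks of length $u$. By (S4), with probability at least $1-1/n$, all of them have $E_W\ge(pn)^{1.1}$. This exceeds both $T$ and $Qp/\alpha$ for large $n$. The two facts above complete the proof. ∎

### S6 Proof of Theorem 4

Take $X_i\sim N(m\delta/(n+m),R)$ and $Y_i\sim N(-n\delta/(n+m),R)$. The vector of $z$-scores is sufficient and has law $N(\theta,R)$. Put $D=\log(p/L)$ and $\tau=(1-\varepsilon)\tau_*$.

Form $F=\lfloor p/L\rfloor$ consecutive candidate intervals of length $L$, and place the region uniformly among them. Each candidate will be divided into classes of at most $\Lambda$ identical variants. Different classes, and any leftover variants, are independent. Thus $\lambda_{\max}(R)\le\Lambda$.

Let $\mathcal L_f$ be the likelihood ratio for candidate $f$. It suffices to show that, under the alternative for that candidate,

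$$\mathbb P(\mathcal L_f\le F^{1-\varepsilon/3})\to1. \tag{S9}$$

Indeed, under the null the $\mathcal L_f$ are independent and identically distributed. By (S9), the average of $\mathcal L_f\mathbf 1\{\mathcal L_f\le F^{1-\varepsilon/3}\}$ has mean $1-o(1)$, and its variance is at most $F^{-\varepsilon/3}$. The discarded part has mean $o(1)$. Therefore $\mathbb E|F^{-1}\sum_f\mathcal L_f-1|\to0$.

*Case (a).* Use $d=\lceil L/\Lambda\rceil\sim L/\Lambda$ classes of $\Lambda$ consecutive variants, the last possibly shorter. Give them independent effects $\tau H$, with causal probability $\gamma'=\min\{1,(1+\eta)\gamma\}$. Let $g$ and $J$ refer to $(\gamma',\tau)$.

Then $\log\mathcal L_f$ is a sum of $d$ independent copies of $g(Z_*)$. By Lemma S3(a) and (e), for a small fixed $\eta$, its mean is at most $(1-\varepsilon)D$ and $dJ\le CD$.

The function $\bar g(\theta)=\mathbb Eg(\theta+Z)$ is even and convex. Hence

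$$0\le\gamma'\{\bar g(\tau)-\bar g(0)\}\le\gamma'\tau\bar g'(\tau)=\mathbb E\{\tau Hg'(Z_*)\}=J.$$

Conditioning on $H$ and using the Gaussian Poincaré inequality, we obtain

$$\operatorname{Var}(\log\mathcal L_f)\le dJ+(dJ)^2/(\gamma'd)=o(D^2).$$

This proves (S9).

To check Assumption 3, take a power of two $h\asymp L\{\Lambda/(\gamma L)\}^{1/3}=o(L)$. If $\gamma'=1$, all variants of the region are causal. Otherwise, the causal count in a block of length $h$ has mean $(1+\eta)\gamma h$ and variance at most $C\gamma\Lambda h$. By Chebyshev's inequality, some block violates the assumption with probability at most $C\Lambda L/(\gamma h^2)\to0$. Conditioning the prior on no violation changes the mixture by $o(1)$ in total variation.

*Case (b).* The number $k=\gamma L/\min(\Lambda,\gamma L)$ is a positive integer. By passing to subsequences and using case (a), we may assume that it is constant.

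Within a candidate, let the classes be the residues modulo $k/\gamma$. Each has $\min(\Lambda,\gamma L)$ members. Cut the residues into $k$ runs of length $1/\gamma$, and give effect $\tau$ to one uniformly chosen class in each run. Assumption 3 holds with $h=1/\gamma$.

The likelihood ratio has $k$ factors. Under the alternative, each factor is distributed as $\gamma e^{\tau^2/2+\tau Z}$ plus a nonnegative variable with mean at most 1. Since $K(\gamma,\tau_*)=\gamma D/k$, Lemma S3(c) gives

$$\tau_*^2/2\le D/k+\log(1/\gamma)+2.$$

So, with probability tending to one, $\log\gamma+\tau^2/2+\tau Z\le(1-\varepsilon/2)(D/k+2)$. Hence $\log\mathcal L_f\le(1-\varepsilon/2)D+O_{\mathbb P}(1)$, which gives (S9). ∎

## References

Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51.

Bharti, B., Pal, A. and Sulam, J. (2026). Global sequential testing for multi-stream auditing. arXiv:2602.21479.

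Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* 43.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Fernholz, R. and Shay, B. (1982). Stochastic portfolio theory and stock market equilibrium. *J. Finance* 37.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

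Jeng, X. J., Cai, T. T. and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. *JASA* 105.

Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Kou, J. and Walther, G. (2022). Large-scale inference with block structure. *Ann. Statist.* 50.

Li, Z., Liu, Y. and Lin, X. (2022). Simultaneous detection of signal regions using quadratic scan statistics with applications to whole genome association studies. *JASA* 117; arXiv:1710.05021.

Neveu, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré B* 12.

Pérez-Ortiz, M. F. and Castro, R. M. (2025). Anytime-valid tests for sparse anomalies. Preprint.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.

Wang, F., Zhang, W. and Yao, F. (2025). Computationally efficient whole-genome signal region detection for quantitative and binary traits. *Ann. Appl. Stat.*; arXiv:2501.13366.

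Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.

Xue, K. and Yao, F. (2020). Distribution and correlation-free two-sample test of high-dimensional means. *Ann. Statist.* 48.

Zhang, W., Wang, F. and Yao, F. (2025). Fast signal region detection with application to whole genome association studies. *JASA*; arXiv:2305.08172.

Zheng, Z. and Wang, Y. (2027). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
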